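# The complexity of pricing routes under optimal restocking with independent and identically distributed demands

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch-and-price algorithms for the capacitated vehicle routing problem with stochastic demands rely on route relaxations that can be priced efficiently. For independent and identically distributed (i.i.d.) demands and the classical recourse policy, such a relaxation is known. We prove that under optimal restocking none exists unless P = NP. If the common demand distribution is part of the input, then pricing and computing the set-partitioning LP bound are both strongly NP-hard, even with metric distances and three vehicles. This holds for every route set between elementary routes and q-routes, and for every nonnegative recourse charge on non-elementary routes. We also prove ordinary NP-hardness, with capacity linear in the number of customers, for each fixed non-constant distribution with a rational mean, an exponential tail and efficiently computable probabilities, such as Poisson(1). This second result needs a mild lower bound on the recourse charge, which holds when repeated visits are treated as independent.

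## 1 Introduction

In the capacitated vehicle routing problem with stochastic demands (CVRPSD), routes are fixed in advance and each demand is revealed when a vehicle reaches the customer. A recourse policy specifies how the vehicle is refilled. Under the *classical* policy, it returns to the depot only when it cannot meet a demand. Under *optimal restocking* [Yee and Golden, 1980, Yang et al., 2000], it may also refill between two customers, and does so whenever this lowers the expected cost.

For the classical policy, Christiansen and Lysgaard [2007] gave a branch-and-price algorithm, later improved by Gauvin et al. [2014]. These algorithms allow routes to repeat customers and treat the repeated visits as independent. For independent Poisson demands, among others, pricing then takes time polynomial in the number of customers and the capacity.

For optimal restocking, Louveaux and Salazar-González [2018], Salavati-Khoshghalb et al. [2019] and Legault et al. [2025] developed branch-and-cut methods. Florio et al. [2020] gave a branch-price-and-cut algorithm for independent demands. Each of its labels stores an entire cost-to-go function, and the number of labels can grow exponentially with the route length.

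Earlier hardness results do not say whether this growth is avoidable, because they rely on correlation. Fukasawa and Gunter [2023] proved that exact q-route pricing under the classical policy is strongly NP-hard for demands given by scenarios. They also gave a conditional hardness result for i.i.d. normal demands, based on the perfect correlation between two visits to one customer. That difficulty disappears when the visits are treated as independent. Ota and Fukasawa [2025] strengthened the scenario result to all route relaxations and recourse approximations satisfying mild assumptions. Fukasawa and Gunter noted that their results do not seem to transfer directly to more elaborate policies, and suggested that the difficulty lies in the uncertainty rather than in the policy.

Our contribution is to show that the policy alone can make pricing hard. We give two results for i.i.d. demands, metric distances and three vehicles. Each applies both to pricing and to computing the LP bound.

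First, when the common distribution is part of the input, both problems are strongly NP-hard for every route set between elementary routes and q-routes, whatever nonnegative recourse cost is charged to non-elementary routes (Theorem 1). Second, both problems are NP-hard for every fixed non-constant distribution with a rational mean, an exponential tail and efficiently computable probabilities (Theorem 2). Here the capacity is linear in the number of customers, and the charge on non-elementary routes must satisfy a weak lower bound. On the instances of both theorems, q-routes with independent visits can be priced in polynomial time under the classical policy.

Two comments on scope and credit are in order. The distances in Theorem 2 are written in binary, so it does not establish strong NP-hardness. Unless P = NP, it does exclude a running time polynomial in the number of customers, the capacity and the encoding length of the costs, which is the guarantee available under the classical policy.

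Also, the aim of proving hardness for all relaxations at once, with costs that come from vertex prices, is taken from Ota and Fukasawa [2025]. Our reductions pass through an optimal stopping problem. Agrawal et al. [2020] proved hardness of a related design problem, that of ordering non-identical random variables for optimal stopping. In our instances all customers have the same distribution, and the combinatorial constraints are enforced at states where the driver is indifferent about refilling.

Section 2 defines the model. Section 3 explains how restocking decisions make distant edges of a route interact. Section 4 contains the reductions.

## 2 Problem Definition & Model Formulation

There is a depot $0$ and a set $V_+$ of $n$ customers, with symmetric distances $d$ satisfying the triangle inequality. There are $M$ vehicles of integer capacity $Q$. The demands are independent copies of a nonnegative integer random variable $\xi$ with distribution $P$ and mean $\mu>0$. We write $S_t$ for the sum of the first $t$ terms of a sequence of independent copies of $\xi$.

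A *q-route* of length $k$ is a sequence $r=(0,v_1,\dots,v_k,0)$ with $v_t\in V_+$ and $v_t\ne v_{t+1}$. It is *feasible* if $k\mu\le Q$, and *elementary* if its customers are distinct. A route and its reverse are different routes.

Refilling between customers $v$ and $v'$ incurs the *detour cost*

$$\Delta_{vv'}=d_{0v}+d_{0v'}-d_{vv'}.$$

A vehicle that reaches $v$ with load $q$ makes $\Psi=\max\{0,\lceil(\xi-q)/Q\rceil\}$ return trips, each costing $2d_{0v}$. The expected recourse cost under optimal restocking is $R(r)=G_0(Q)$, where $V_k\equiv0$ and

$$G_t(q)=\mathbb E\big[2d_{0v_{t+1}}\Psi+V_{t+1}(q+\Psi Q-\xi)\big],\qquad V_t(q)=\min\{G_t(q),\ \Delta_{v_tv_{t+1}}+G_t(Q)\}.$$

On a non-elementary route, this recursion treats repeated visits as independent. We allow much more general treatments.

**Definition 1.** A *relaxation* consists of a set $\mathfrak R$ of feasible q-routes containing all feasible elementary routes, and charges $\widetilde R(r)\ge0$ with $\widetilde R(r)=R(r)$ for elementary $r$. It is *regular* if every non-elementary $r\in\mathfrak R$, of length $k$ say, satisfies

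$$\widetilde R(r)\ \ge\ \mathbb P\{S_k>Q\}\cdot\min_{t<k}\Delta_{v_tv_{t+1}}. \tag{1}$$

The function $R$ satisfies (1) on every route of length at least two. Indeed, $S_k>Q$ forces a trip to the depot, and $2d_{0v}\ge\Delta_{vv'}$. Thus q-routes and ng-routes [Baldacci et al., 2011] with independent visits are regular relaxations.

Let $\mathrm{cost}(r)$ be the travel cost of $r$ plus $\widetilde R(r)$, and let $n_{vr}$ count the visits of $r$ to $v$. The *LP bound* is

$$\min\Big\{\sum_{r\in\mathfrak R}\mathrm{cost}(r)x_r:\ \sum_r n_{vr}x_r=1\ \ (v\in V_+),\ \ \sum_r x_r=M,\ \ x\ge0\Big\}. \tag{2}$$

Given prices $\pi_v$ for $v\in V_+$ and $\pi_0$, the *reduced cost* of $r$ is $\mathrm{cost}(r)-\sum_v n_{vr}\pi_v-\pi_0$. The *pricing problem* asks whether some $r\in\mathfrak R$ has negative reduced cost.

## 3 Complexities in pricing introduced by optimal restocking

Under the classical policy with i.i.d. demands and independent visits, the expected number of return trips at the $t$-th visit depends only on $t$. Once these numbers are tabulated, pricing q-routes is a shortest path problem on pairs (position, customer), solvable with $O(n^2Q/\mu)$ operations. This is the approach of Christiansen and Lysgaard [2007].

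Optimal restocking destroys this additivity. For example, let $Q=1$, and let $\xi$ be $1$ with probability $1/3$ and $0$ otherwise. Take three customers at distance $20$ from the depot, with successive detour costs $\Delta_1$ and $\Delta_2\le40/3$. The recursion gives

$$R=\tfrac13\Delta_2+\tfrac13\min\{\Delta_1,\ (40+2\Delta_2)/3\}.$$

At $(\Delta_1,\Delta_2)=(18,7)$, a driver who is empty after the first customer is indifferent about refilling. If two routing choices $x,y\in\{0,1\}$ give $\Delta_1=18+2x$ and $\Delta_2=7+3y$, then $R=\frac{25}3+y+\frac23xy$. The tie has produced a product of two choices. Our reductions create many such ties and control them separately.

It will be convenient to charge only for the first trip to the depot. Fix $k$ and $\Delta\in[0,20]^{k-1}$. In the *stopping problem* we observe $S_1,\dots,S_k$ in turn. If $S_t>Q$, an *overflow* occurs and the process ends with a payment of $40$. Otherwise, if $t<k$, we may stop and pay $\Delta_t$. If we never stop and no overflow occurs, we pay nothing. Let $f(\Delta)$ be the minimum expected payment.

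Write $\xi=\xi_{\min}+gX$, where $\xi_{\min}$ is the least possible demand and the values of $X$ are nonnegative integers with greatest common divisor one. Define the *level* $J_t$ by $S_t=\xi_{\min}t+gJ_t$. A *state* is a pair of integers $(t,j)$ with $1\le t<k$, $j\ge0$ and $\xi_{\min}t+gj\le Q$. Put $W_t(j)=40$ when $\xi_{\min}t+gj>Q$, and $W_k(j)=0$ otherwise. The remaining values are given by

$$C_t(j)=\mathbb E\,W_{t+1}(j+X),\qquad W_t(j)=\min\{\Delta_t,C_t(j)\},\qquad f(\Delta)=C_0(0).$$

The *margin* of a state is $|C_t(j)-\Delta_t|$. We use four facts.

* **(F1)** $C_t$ and $W_t$ are nondecreasing in $j$, by backward induction.
* **(F2)** Changing every $\Delta_t$ by at most $\varepsilon$ changes every $C_t(j)$ by at most $\varepsilon$, since a rule pays at most once.
* **(F3)** A route with depot distances $20$ and detour costs $\Delta$ has $R\ge f(\Delta)$, since the first depot trip of a policy defines a stopping rule.
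* **(F4)** Once $\Delta_{t+1},\dots,\Delta_{k-1}$ are fixed, any interval of length $\eta$ contains a choice of $\Delta_t$ that gives every state at time $t$ margin at least $\eta/(2Q+2)$.

For (F4), take $Q+2$ equally spaced points spanning the interval. Each of the at most $Q+1$ states excludes at most one of them. We call such a choice *generic*.

## 4 Complexity of pricing under optimal restocking

Both reductions start from the following NP-complete problem [Garey et al., 1976].

**Definition 2.** A *colouring* of a graph $H$ is a map $\chi:V(H)\to\mathbb Z_3$. It is *proper* if adjacent vertices receive different colours. The *3-colouring problem* asks whether $H$ has a proper colouring.

**Definition 3.** An instance with three vehicles, integer distances and integer prices *encodes* $H$ for a relaxation if the following hold.

1. If $H$ is 3-colourable, then three feasible elementary routes of reduced cost at most $-1$ partition the customers.
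2. Otherwise, every route of the relaxation has reduced cost at least $1$.

Put $Z=\sum_{v\in V_+}\pi_v+3\pi_0$. The objective of (2) equals $Z$ plus the $x$-weighted sum of the reduced costs. Hence the LP bound is at most $Z-3$ in the first case and at least $Z+3$ in the second. An encoding therefore proves hardness of both problems.

Let $V(H)=\{1,\dots,N\}$ and $m=3|E(H)|$. List the pairs (edge, colour) as $(u_iu_i',c_i)$ for $i=1,\dots,m$. Our strategy is to assign one tie to each pair, so that tie $i$ adds a penalty exactly when $\chi(u_i)=\chi(u_i')=c_i$.

### 4.1 From Ties to Routes

Given a vector $\Delta^0$, the *reference rule* is the optimal rule that stops exactly when $C_t(j)\ge\Delta^0_t$.

**Definition 4.** A *tie system of quality* $\gamma\in(0,1]$ consists of a rational vector $\Delta^0$, states $\sigma_i=(t_i,y_i)$ with $t_1<\dots<t_m$, *blocks* $B_1,\dots,B_N$, and rational matrices $M_1,\dots,M_N$. The blocks are disjoint, pairwise non-adjacent intervals in $\{t_m+1,\dots,k-1\}$. We require:

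* **(T1)** Each $\sigma_i$ has margin $0$, and every other state has margin at least $\gamma$.
* **(T2)** For each $i$, with probability at least $\gamma$ the process reaches $\sigma_i$ after visiting only states with $C_t(j)<\Delta_t^0$.
* **(T3)** Let $\ell_i(t)$ be the probability of stopping at time $t$ if we continue from $\sigma_i$ and then follow the reference rule. For every $u$ and $w\in\mathbb R^m$, the vector $\phi=M_uw$ is supported on $B_u$, has $\|\phi\|_\infty\le\|w\|_\infty/\gamma$, and satisfies $\ell_i\cdot\phi=w_i$ for all $i$.

**Lemma 1.** *Given a tie system of quality $\gamma$ for a rational distribution of finite support, put $\Gamma=\gamma^3/6$. One can compute, in time polynomial in $k$, $Q$ and the size of the data, vectors $\phi^{u,c}$ supported on $B_u$ and numbers $L_{u,c}$, with $\|\phi^{u,c}\|_\infty\le\gamma/3$ and $|L_{u,c}|\le\gamma$, such that the following holds. For a colouring $\chi$, let*

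$$\Delta^\chi=\Delta^0+\sum_u\phi^{u,\chi(u)},\qquad L(\chi)=f(\Delta^0)+\sum_uL_{u,\chi(u)}.$$

*Then $f(\Delta^\chi)=L(\chi)$ if $\chi$ is proper, and $f(\Delta^\chi)\ge L(\chi)+\Gamma$ otherwise.*

*Proof.* Let $\varepsilon=\gamma^2/6$. Let $K_{il}$ be the probability of stopping at $\sigma_l$ if we continue from $\sigma_i$ and then follow the reference rule. Define $K_{0l}$ and $\ell_0$ in the same way from the start of the process.

Put $\alpha_i^{u,c}=\varepsilon$ if $(u,c)=(u_i,c_i)$ and $\beta_i^{u,c}=\varepsilon$ if $(u,c)=(u_i',c_i)$, with all other values zero. Define

$$w_i^{u,c}=\beta_i^{u,c}-\alpha_i^{u,c}+\sum_lK_{il}\alpha_l^{u,c},\qquad \phi^{u,c}=M_uw^{u,c},\qquad L_{u,c}=\ell_0\cdot\phi^{u,c}-\sum_lK_{0l}\alpha_l^{u,c}.$$

Since $\|w^{u,c}\|_\infty\le2\varepsilon$, the stated bounds hold.

Fix $\chi$, and let $\alpha_i=\varepsilon\mathbf 1[\chi(u_i)=c_i]$ and $\beta_i=\varepsilon\mathbf 1[\chi(u_i')=c_i]$. Summing over $u$ gives

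$$\ell_i\cdot(\Delta^\chi-\Delta^0)-\sum_lK_{il}\alpha_l=\beta_i-\alpha_i. \tag{3}$$

The blocks are disjoint, so $\|\Delta^\chi-\Delta^0\|_\infty\le\gamma/3$. By (F2) and (T1), the optimal action for $\Delta^\chi$ is the reference action at every state other than the ties. It suffices to consider rules with this property.

Let $U$ be the value function of the reference rule under $\Delta^\chi$, modified by a rebate of $\alpha_l$ for stopping at $\sigma_l$. Its initial value is $L(\chi)$, and $U(\sigma_i)=\Delta^0_{t_i}-\alpha_i$. So stopping at $\sigma_i$ really costs $U(\sigma_i)+\alpha_i$. By (3) and (T1), the expected value of $U$ after continuing from $\sigma_i$ is

$$\Delta^0_{t_i}+\beta_i-\alpha_i=U(\sigma_i)+\beta_i.$$

At all other states the reference action preserves $U$ in expectation. Telescoping along the process, as in the performance difference identity of Kakade and Langford [2002], shows that any rule under consideration has expected cost

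$$L(\chi)+\sum_i\big(\alpha_i\,\mathbb P\{\text{it stops at }\sigma_i\}+\beta_i\,\mathbb P\{\text{it continues from }\sigma_i\}\big).$$

If $\chi$ is proper, then $\min\{\alpha_i,\beta_i\}=0$ for each $i$, and some rule makes the sum vanish. Otherwise $\alpha_i=\beta_i=\varepsilon$ for some $i$, and by (T2) the sum is at least $\gamma\varepsilon=\Gamma$. □

We next fix the parameters shared by both reductions. For an even constant $z_0$, let

$$z=z_0(mN)^2,\qquad k=z^{10},\qquad T=k-z^9,\qquad\eta=k^{-2}.$$

Asymptotic notation refers to $z\to\infty$. We may assume that $z$ is large, by adding disjoint edges to $H$.

Let $\theta_1=\theta_k=4$, let $\theta_t=9$ for $1<t<T$, and let $\theta_t=6$ for $T\le t<k$. The *nominal* detour costs are $\bar\Delta_t=\theta_t+\theta_{t+1}$. Thus

$$13\le\bar\Delta_t\le18\ \ (t<T),\qquad\bar\Delta_t=12\ \ (T\le t\le k-2),\qquad\bar\Delta_{k-1}=10.$$

Given $P$ and $Q$, write

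$$\rho=\mathbb P\{S_k>Q\},\qquad Y=\mathbb P\{S_k>Q\mid S_{k-T}\},\qquad\zeta=\mathbb P\{S_T>Q\}+\mathbb P\{S_k-S_T>Q\}.$$

**Lemma 2.** *Suppose that each $H$ is assigned a distribution $P$ and a polynomially bounded capacity $Q$ with $k\mu\le Q<(k+1)\mu$. Suppose that in polynomial time we can construct a rational distribution $P'$ of finite support and a tie system for $P'$ of quality $\gamma\le\eta$, with $|B_u|\le z$ and $\|\Delta^0-\bar\Delta\|_\infty\le4\eta$. Assume that, under $P$:*

1. *$\mathbb E S_k^2=O(Q^2)$ and $k\,d_{TV}(P,P')+\sqrt\zeta=o(\gamma^3)$, where $d_{TV}$ is total variation distance;*
2. *$\gamma^3=o(\rho)$ and $\rho\le\frac12+o(1)$;*
3. *$f(\bar\Delta)\le(12+o(1))\rho$ and $\mathbb E\min\{10,13Y\}\ge(13-o(1))\rho$.*

*Then in polynomial time we can construct a metric instance with $3k$ customers, distribution $P$ and capacity $Q$ that encodes $H$ for every regular relaxation. If $\rho=o(1)$, it encodes $H$ for every relaxation. Its distances and prices have absolute value $O(k^4/\gamma^3)$.*

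*Proof.* Apply Lemma 1 to $P'$, and write $f'$ for the stopping value under $P'$. A coupling gives $|f-f'|\le40k\,d_{TV}(P,P')=o(\Gamma)$. Since $\Delta^0$ and $\Delta^\chi$ are at most $(1+o(1))\bar\Delta$ entrywise, assumptions 2 and 3 give

$$f'(\Delta^0)\le(12+o(1))\rho,\qquad L(\chi)\le f'(\Delta^\chi)\le(12+o(1))\rho. \tag{4}$$

*Distances.* The customers are the pairs $(t,c)$ with *layer* $t\in\{1,\dots,k\}$ and colour $c\in\mathbb Z_3$. Set $d_{0v}=20$ and $d_{vv'}=40-\Delta_{vv'}$, with detour costs as follows.

* If $t<k$ lies in no block, all nine edges between layers $t$ and $t+1$ are *allowed*, with detour cost $\Delta^0_t$.
* If $t\in B_u$, the three edges $(t,c)(t+1,c)$ are *allowed*, with detour costs $\Delta^0_t+\phi^{u,c}_t$.
* Every other edge between customers is *forbidden*, with detour cost $0$.

All distances lie in $[20,40]$, so the triangle inequality holds. A route is feasible exactly when its length is at most $k$.

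Call a route *canonical* if it visits layers $1,\dots,k$ in order along allowed edges. It keeps a single colour $\chi(u)$ through each block $B_u$, and its detour vector is $\Delta^\chi$. Every colouring arises in this way, because the blocks are non-adjacent.

*Prices.* Define

$$\lambda_0=f'(\Delta^0)-\sum_t(\Delta^0_t-\bar\Delta_t),\qquad\lambda_{u,c}=L_{u,c}-\sum_t\phi^{u,c}_t.$$

Then $-o(1)\le\lambda_0\le12\rho+o(1)$ and $|\lambda_{u,c}|\le(z+1)\eta=o(1/k)$. Give each customer in layer $t$ the price $40-2\theta_t$, add $\lambda_{u,c}$ to the price of $(\min B_u,c)$, and set $\pi_0=8+\lambda_0$.

Round all detour costs and prices to the nearest multiple of $1/\Lambda$, where $\Lambda=\lceil k^2/\Gamma\rceil$. This changes the travel cost, the total price and the stopping value of any feasible route by $o(\Gamma)$.

A route of length $k$ has travel cost $40k$ minus the sum of its detour costs. Also $\sum_t\bar\Delta_t=2\sum_t\theta_t-8$. Consequently, if $r$ is a canonical route with colouring $\chi$, or the reverse of one, its reduced cost is

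$$R(r)-L(\chi)+o(\Gamma). \tag{5}$$

**Claim 1:** A canonical route has reduced cost $o(\Gamma)$ if its colouring is proper, and at least $\Gamma-o(\Gamma)$ otherwise.

*Proof:* Let $\Delta$ be its rounded detour vector. By (5), (F3) and Lemma 1, it suffices to show that $R\le f(\Delta)+o(\Gamma)$.

Take an optimal stopping rule under $P$. If it stops at time $\tau$, let the vehicle refill after visit $\max\{\tau,T\}$, and make no other preventive trip. Note that $\Delta_T<\Delta_t$ for all $t<T$. When $S_T\le Q$ and $S_k-S_T\le Q$, this policy makes at most one depot trip and pays no more than the stopping rule. In all cases it pays at most $20+40S_k/Q$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(\sqrt\zeta)=o(\Gamma)$. ■

**Claim 2:** The reverse of a canonical route has reduced cost at least $\Gamma$.

*Proof:* Its first $k-T$ detour costs are at least $10-o(1)$, and the others are at least $13-o(1)$. Condition on the first $k-T$ demands. If the vehicle returns to the depot before reaching its next customer, it has paid at least $10-o(1)$. If not, it pays at least $13-o(1)$ whenever $S_k>Q$. Therefore

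$$R\ge(1-o(1))\,\mathbb E\min\{10,13Y\}\ge(13-o(1))\rho.$$

By (4) and (5), the reduced cost is at least $(1-o(1))\rho\ge\Gamma$. ■

**Claim 3:** Every other route $r\in\mathfrak R$ of length $k$ has reduced cost at least $1-o(1)$.

*Proof:* Write $\theta_v$ for the value of $\theta$ at the layer of $v$, and put

$$\mathrm{sl}(r)=(\theta_{v_1}-4)+(\theta_{v_k}-4)+\sum_{t:\ v_tv_{t+1}\text{ forbidden}}(\theta_{v_t}+\theta_{v_{t+1}}).$$

Each allowed edge has $\Delta_{vv'}=\theta_v+\theta_{v'}+O(\eta)$. Summing along $r$, its reduced cost is

$$\mathrm{sl}(r)+\widetilde R(r)-\lambda_0+o(1)\ \ge\ \mathrm{sl}(r)+\widetilde R(r)-12\rho-o(1).$$

If $r$ uses a forbidden edge, then $\mathrm{sl}(r)\ge8$ while $12\rho\le6+o(1)$, and we are done.

Otherwise, each of its $k-1$ steps changes the layer by one, and $k-1$ is odd. If both ends of $r$ lay in layers $\{1,k\}$, they would lie in different layers, and $r$ would be canonical or the reverse of a canonical route. Hence one end lies elsewhere, and $\mathrm{sl}(r)\ge2$. This suffices if $\rho=o(1)$. For a regular relaxation, (1) gives $\widetilde R(r)\ge(10-o(1))\rho$, so the reduced cost is at least $2-2\rho-o(1)\ge1-o(1)$. ■

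All feasible routes currently have reduced cost at least $-50k$. Add $100k$ to each customer price and subtract $100k^2$ from $\pi_0$. Routes of length $k$ are unaffected, and shorter routes now have reduced cost at least $50k$. Finally, add $\lfloor\Lambda\Gamma/2\rfloor/\Lambda$ to $\pi_0$.

If $H$ is not 3-colourable, every reduced cost is now at least $\Gamma/2-o(\Gamma)$. If $\chi$ is proper, take a canonical route for $\chi$ and shift all its colours by $0$, $1$ and $2$. The resulting three routes partition the customers, and each has reduced cost $-\Gamma/2+o(\Gamma)$. Multiplying all distances and prices by $\Lambda$ completes the proof. □

### 4.2 A Distribution Given in the Input

Our first tie system uses a demand that is almost always one. The level then nearly determines when the vehicle runs empty, so rare larger demands can link each tie to chosen edges of the route.

**Theorem 1.** *Given a graph $H$, one can construct in polynomial time a metric instance with i.i.d. demands that encodes $H$ for every relaxation. The distances, prices, capacity, demand values and common denominator of the probabilities are integers of polynomially bounded absolute value.*

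*Proof.* Take $z_0=2$, $Q=k+1$ and $p=k^{-5}$. Let

$$\mathcal J=\{3,\dots,m+2\}\cup\{u(2m+2):1\le u\le N\}\subseteq\{3,\dots,z\}.$$

Let $\xi=1+X$, where $X$ takes each value in $\mathcal J$ with probability $p$ and is otherwise $0$. Call a positive value of $X$ a *jump*. Since $1<\mu\le1+z^2p$, we have $k\mu\le Q<(k+1)\mu$. Moreover, $S_k>Q$ exactly when some jump occurs, so

$$\rho=(1-o(1))k|\mathcal J|p\le zk^{-4}.$$

Put $t_i=T+i-1$, $y_i=i+2$ and $\delta=k^{-3}$. Define $\omega(0)=\omega(1)=0$, $\omega(2)=10$, and $\omega(j)=12+\delta(j-1)$ for $j\ge3$. Working backwards in time, set

$$\Delta^0_t=\omega(k+1-t)\quad(t>t_m),\qquad\Delta^0_{t_i}=C_{t_i}(y_i)\quad(i=m,\dots,1).$$

For $t<T$, choose $\Delta^0_t$ generically in $[\bar\Delta_t,\bar\Delta_t+\eta]$. Let $\gamma=p/4$.

**Claim 1:** Conditions (T1) and (T2) hold, and $\|\Delta^0-\bar\Delta\|_\infty\le4\eta$. After time $t_m$, the reference rule stops exactly when $t+j=k+1$.

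*Proof:* For $t\ge T$, compare with the problem in which $X\equiv0$ and the stopping cost at each $t_i$ is $\omega(y_i)$. Denote its continuation values by $C^*$. For $t>t_m$, we have $C^*_t(j)=40$ if $t+j=k+1$, and $C^*_t(j)=\omega(j)$ if $t+j<k+1$. We also have $C^*_{t_i}(j)=\omega(j)$ for $j\le y_i+1$.

For fixed stopping costs, removing the jumps changes any value by at most $40\rho$. Backward induction over the ties, using (F2), gives

$$|C_t(j)-C^*_t(j)|\le40m\rho=o(\delta)\qquad(t\ge T).$$

Hence all states after $t_m$ have margin at least $\delta/2$, with the stated action. The states $(t_i,y_i\pm1)$ also have margin at least $\delta/2$, and (F1) extends this to all non-tie states at time $t_i$. Earlier times are covered by (F4). The same estimate gives the bound on $\Delta^0-\bar\Delta$.

For (T2), let the first jump occur at step $t_i$ and have size $y_i$. This has probability at least $p/2$, and the preceding states satisfy $C_t(0)\le40\rho<\Delta^0_t$. ■

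Let $\tau_{u,i}=k+1-u(2m+2)-y_i$ and $B_u=\{\tau_{u,1},\dots,\tau_{u,m}\}$. These are disjoint, non-adjacent intervals of length $m$ after time $t_m$.

**Claim 2:** Condition (T3) holds.

*Proof:* Fix $u$ and consider the $m\times m$ matrix with entries $\ell_i(\tau_{u,l})$. Continue from $\sigma_i$. If the only further jump has size $u(2m+2)$ and occurs at step $t_m+1$, the rule stops at $\tau_{u,i}$. So the diagonal entries are at least $p/2$.

Stopping at $\tau_{u,l}$ after at most one further jump requires

$$y_i+x=u(2m+2)+y_l\quad\text{for some }x\in\mathcal J\cup\{0\}.$$

If $x\le m+2$, the left side is at most $2m+4$ and the right side is larger. Otherwise $x$ is a multiple of $2m+2$, which forces $i=l$. Hence each off-diagonal entry is at most $(kzp)^2$, and those in one row sum to at most $p/4$. By diagonal dominance, the inverse exists and has $\infty$-norm at most $4/p$. Padding it with zero rows gives $M_u$. ■

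It remains to check the assumptions of Lemma 2, with $P'=P$. We have $\mathbb ES_k^2\le k^2+\rho k^2(z+1)^2=O(Q^2)$. Each event in the definition of $\zeta$ requires at least $z^8$ jumps, so $\zeta\le2(kzp)^{z^8}=o(\gamma^6)$. Clearly $\gamma^3=o(\rho)$ and $\rho=o(1)$.

The rule that stops only at time $T$, and only if $J_T>0$, shows that

$$f(\bar\Delta)\le12\rho+40\zeta+40z^9|\mathcal J|p=(12+o(1))\rho.$$

Finally, $Y$ is always at least the probability of a jump in the last $T$ steps, which is $(1-o(1))\rho$. Since $13\rho<10$, assumption 3 follows. Lemma 2 applies, and $k^4/\gamma^3$ is polynomially bounded. □

**Corollary 1.** *Under optimal restocking with i.i.d. demands whose distribution is part of the input, pricing and computing the LP bound are strongly NP-hard for every relaxation, even with metric distances and three vehicles.*

### 4.3 Fixed Distributions

We now show that no special distribution is needed. Call a distribution on the nonnegative integers *admissible* if:

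1. it is not a point mass, and its mean is rational;
2. $\mathbb Ee^{\kappa\xi}<\infty$ for some $\kappa>0$;
3. $\mathbb P\{\xi=j\}$ can be computed to $s$ bits in time polynomial in $j$ and $s$.

This includes Poisson and geometric distributions with positive rational mean, and all non-constant rational distributions of finite support.

**Theorem 2.** *Fix an admissible distribution $P$. Given a graph $H$, one can construct in polynomial time a metric instance with i.i.d. demands of distribution $P$ that encodes $H$ for every regular relaxation. Its capacity is $Q=\mu n/3$, and its distances and prices have $O(\sqrt n)$ bits.*

*Proof.* All implied constants may depend on $P$. Choose $z_0$ even with $z_0\mu$ an integer, and put $Q=k\mu$. Let $\nu=\mathbb EX>0$. A level $j\le\nu k$ never causes an overflow, and $S_k>Q$ exactly when $J_k>\nu k$.

Let $a$ be the least positive value of $X$. Fix a finite subset $A$ of the support of $X$ that contains $0$ and $a$, has greatest common divisor one, and satisfies $\max A>\nu$. Fix $D_0\ge2$ such that every integer at least $D_0-1$ is a sum of positive elements of $A$.

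Obtain $P'$ as follows. Discard the values $X>z^7$. Replace the probabilities of the other positive values by nonnegative dyadic lower approximations with error at most $2^{-z^7}$. Assign the remaining mass to $X=0$. Then $d_{TV}(P,P')=e^{-\Omega(z^7)}$.

We build the tie system for $P'$, and write $p_x$ for the probability of $X=x$ under $P'$. For $x\in A$, these probabilities are bounded below by a positive constant. The probabilities of any event involving $k$ demands differ by $e^{-\Omega(z^7)}$ under $P$ and $P'$. We may therefore use the inequalities of Bernstein, Chebyshev and Kolmogorov for $P$ in the estimates below.

Put

$$T'=T+z,\qquad t_i=T+2(i-1),\qquad D_i=D_0+a(m-i),\qquad D=D_1=O(m).$$

We choose $\Delta^0$ backwards in time.

**Times from $T'$ onwards**

For $t>T'$, choose $\Delta^0_t$ generically in $[\bar\Delta_t,\bar\Delta_t+\eta]$. Choose $\Delta^0_{T'}$ generically in $[12-2\eta,12-\eta]$. Let $h$ be the least level with $C_{T'}(h)>\Delta^0_{T'}$. We show that

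$$|h-\nu T'|\le z^5+1. \tag{6}$$

At most $z^9$ steps remain, so a deviation of order $z^5$ from the mean has probability $e^{-\Omega(z)}$. From a level $j\le\nu T'-z^5$, never stopping therefore costs $o(1)$. From $j=\lceil\nu T'+z^5\rceil$, the cumulative demand exceeds $Q$ by time $k-1$ with probability $1-e^{-\Omega(z)}$. On that event, every rule that continues at $T'$ pays at least $12$. Hence $C_{T'}(j)>12-\eta$, which proves (6).

By (6), $h+z^8\le\nu k$. So no overflow can occur by time $T'$ from a state with $t\ge T$ and $j\le h$.

**Times between $t_m$ and $T'$**

Let $\delta_t=\frac{\eta}{2Q+2}(p_0/2)^{T'-t}$, and set $\Delta^0_t=\Delta^0_{t+1}-\delta_t$ for $t_m<t<T'$. These costs lie in $[12-3\eta,12-\eta]$. For $t_m<t\le T'$ we have

$$C_t(h)\ge\Delta^0_t+\delta_t,\qquad C_t(h-1)\le\Delta^0_t-\delta_t. \tag{7}$$

Indeed, this holds at $T'$ by (F4). If it holds at $t+1$, then $W_{t+1}=\Delta^0_{t+1}$ on $[h,h+z^7]$. It follows that $C_t(h)=\Delta^0_{t+1}=\Delta^0_t+\delta_t$ and

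$$C_t(h-1)\le\Delta^0_{t+1}-p_0\delta_{t+1}=\Delta^0_t-\delta_t.$$

By (7) and (F1), during this period the reference rule stops exactly at levels $j\ge h$, and all margins are at least $e^{-O(z)}$.

**Times up to $t_m$**

Put $y_i=h-D_i$, so that $y_{i+1}=y_i+a$. Set $\Delta^0_{t_i}=C_{t_i}(y_i)$. At the intermediate times $t_i+1$ with $i<m$, choose the cost generically in $[12,12+\eta]$. For $t<T$, choose it generically in $[\bar\Delta_t,\bar\Delta_t+\eta]$.

Waiting until $t_m+1$ and then stopping shows that

$$C_t(j)\le12-\eta\qquad(T\le t\le t_m,\ j\le h). \tag{8}$$

In particular, continuing is strictly optimal at intermediate times for all levels $j\le h$.

**Claim 1:** $\|\Delta^0-\bar\Delta\|_\infty\le4\eta$.

*Proof:* By (8), only a lower bound on the $\Delta^0_{t_i}$ is needed. After continuing from $(t_m,y_1)$, the reference rule stops by time $T'$ unless fewer than $D=o(z)$ of the next $z-2m+2$ increments are positive. This exception has probability $e^{-\Omega(z)}$, so $C_{t_m}(y_1)\ge12-4\eta$.

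Backward induction now gives $C_t(j),W_t(j)\ge12-4\eta$ for all $j\ge y_1$ and $T\le t\le t_m$. At each step the stopping cost is either at least $12$ or equal to one of the continuation values just bounded. ■

**Claim 2:** Every non-tie state has margin at least $e^{-O(z)}$.

*Proof:* Only the times $t_i$ remain. Write $\partial C_t(j)=C_t(j)-C_t(j-1)$, and similarly for $W$. By (F1), it suffices to bound $\partial C_{t_i}(j)$ from below for $j\in\{y_i,y_i+1\}$. Also by (F1),

$$\partial C_t(j)\ge p_x\,\partial W_{t+1}(j+x)\qquad\text{for every }x. \tag{9}$$

Starting at $(t_i,j)$, take zero increments until time $t_m$. Then take at most $D$ positive increments from $A$ that sum to $h-j$. This is possible because $D_0-1\le h-j\le D$. The path ends at some $(t',h)$ with $t_m<t'\le T'$.

At every interior state of the path, and at the level just below it, we have $W=C$. At later tie times this follows from $j\le y_{i+1}$ and (F1), and at other times from (7) and (8). At the end of the path, $\partial W_{t'}(h)\ge\delta_{t'}$ by (7). Applying (9) along the path gives

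$$\partial C_{t_i}(j)\ge\big(\min_{x\in A}p_x\big)^{2m+D}\delta_{t'}\ge e^{-O(z)}.\qquad■$$

**Claim 3:** Each tie is reached as in (T2) with probability at least $e^{-O(z^5)}$.

*Proof:* Let $y\in\{y_1,y_1-a\}$. By (6), $|y-\nu T|\le2z^5$. We first show how to reach $(T,y)$.

By Kolmogorov's inequality, there is a constant $\kappa_1$ such that, with probability at least $1/2$, we have $|J_t-\nu t|\le\kappa_1z^5$ for all $t\le T$. Let $n_1=\kappa_2z^5$ for a large integer constant $\kappa_2$, and condition on a trajectory that satisfies this bound up to time $T-n_1$. The remaining distance to $y$ is within $(\kappa_1+2)z^5$ of $\nu n_1$.

Every integer $b\ge D_0$ is a sum of at most $b/\max A+O(1)$ positive elements of $A$: subtract $\max A$ until the remainder lies in $[D_0,D_0+\max A)$. Since $0<\nu<\max A$ and $0\in A$, for large $\kappa_2$ the remaining distance is a sum of exactly $n_1$ elements of $A$. Those increments occur with probability at least $e^{-O(z^5)}$.

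All states on this path satisfy $j\le\nu t+O(z^5)$. From such a state, an overflow by time $T$ needs a deviation of order $z^9$, which has probability $o(1)$. Waiting until $T$ and stopping therefore gives $C_t(j)\le12+o(1)<\Delta^0_t$ for $t<T$.

The choice $y=y_1$ reaches $\sigma_1$. To reach $\sigma_i$ with $i>1$, start at $(T,y_1-a)$, use the increments $(a,0)$ a total of $i-2$ times, and then use $(a,a)$. This path passes strictly below the earlier ties. By Claim 2 and (8), continuing is strictly optimal along it until $\sigma_i$. The extra steps have probability at least $e^{-O(m)}$. ■

Choose $N$ disjoint, non-adjacent blocks of length $D$ in $\{t_m+1,\dots,T'\}$. They fit because $N(D+1)+2m=O(\sqrt z)$.

**Claim 4:** There are matrices as in (T3) with $\infty$-norm $e^{O(z^2)}$.

*Proof:* Continue from $(t_m,h-b)$, where $1\le b\le D$, and let $1\le s\le T'-t_m$. The rule stops at time $t_m+s$ exactly when the sum of the increments first reaches or exceeds $b$ at step $s$. Classifying by the number $l$ of positive increments among the first $s-1$, this has probability

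$$p_0^s\sum_{l\ge0}\binom{s-1}{l}F_{b,l},\qquad F_{b,l}=p_0^{-l-1}\sum p_{x_1}\cdots p_{x_{l+1}}.$$

The last sum ranges over positive $x_1,\dots,x_{l+1}$ with $x_1+\dots+x_l<b\le x_1+\dots+x_{l+1}$. We have $F_{b,l}=0$ for $l>\lfloor(b-1)/a\rfloor$, and $F_{b,l}\ge p_a^{l+1}$ for $l=\lfloor(b-1)/a\rfloor$.

A process that continues from $\sigma_i$ and survives the decision at time $t_m$ is then at a level $h-b$ with $1\le b\le D_i$. The case $b=D_i$ has probability at least $p_0^{2m}$. Hence

$$\ell_i(t_m+s)=p_0^s\,\Pi_i(s),$$

where $\Pi_i$ is a polynomial of degree exactly $e_i=\lfloor(D_i-1)/a\rfloor$. Its $e_i$-th forward difference is a constant that is at least $e^{-O(z)}$. The degrees satisfy $D>e_1>\dots>e_m$.

Suppose that $B_u$ begins at $t_m+s$. For each $i'$, define a vector supported on $B_u$ by

$$\psi_{i'}(t_m+s+l)=(-1)^{e_{i'}-l}\binom{e_{i'}}{l}p_0^{-s-l}\qquad(0\le l\le e_{i'}),$$

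with all other entries zero. Its entries have absolute value at most $e^{O(z)}$, and $\ell_i\cdot\psi_{i'}$ is the $e_{i'}$-th forward difference of $\Pi_i$ at $s$.

The matrix $(\ell_i\cdot\psi_{i'})$ is therefore triangular. Its diagonal entries are at least $e^{-O(z)}$, and all its entries have absolute value at most $e^{O(z)}$. By Cramer's rule, the entries of its inverse have absolute value at most $m!\,e^{O(mz)}=e^{O(z^2)}$. Multiplying the matrix with columns $\psi_1,\dots,\psi_m$ by this inverse gives $M_u$. ■

We have obtained a tie system of quality $\gamma=2^{-\kappa_3z^5}$, for an integer constant $\kappa_3$. It can be computed exactly in polynomial time. The costs at non-tie times have a common denominator of polynomial length, the tie costs are values of the recursion, and each step of the recursion multiplies the common denominator by that of $P'$.

We finish by checking the assumptions of Lemma 2 under $P$. We have $\mathbb ES_k^2=O(Q^2)$, and Bernstein's inequality gives $\zeta=e^{-\Omega(z^8)}$. Together with $d_{TV}(P,P')=e^{-\Omega(z^7)}$, this gives assumption 1. The central limit theorem gives $\rho\to1/2$, and hence assumption 2.

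The standard deviation of $S_{k-T}$ is $O(z^{4.5})=o(\sqrt T)$. So $Y\to1/2$ in probability, and $\mathbb E\min\{10,13Y\}\to13/2$. Finally, consider the rule that stops only at time $T$, and only if $S_T>\mu T-z^{4.75}$. It stops with probability $1/2+o(1)$. By Chebyshev's inequality, it suffers an overflow with probability $o(1)$. Thus $f(\bar\Delta)\le6+o(1)$, which gives assumption 3.

Lemma 2 now applies, with $n=3k$ and $\log(k^4/\gamma^3)=O(z^5)=O(\sqrt n)$. □

**Corollary 2.** *For every fixed admissible distribution and every regular relaxation, pricing and computing the LP bound under optimal restocking are NP-hard, even with metric distances, three vehicles and $Q=O(n)$.*

Point masses must be excluded unless P = NP. With a constant demand, no feasible route needs to refill, and pricing q-routes is the shortest path problem of Section 3.

## 5 Conclusion

With i.i.d. demands, treating repeated visits as independent makes q-route pricing tractable under the classical policy. We showed that under optimal restocking, no relaxation that keeps the exact costs of elementary routes and charges nonnegative recourse elsewhere has a pseudo-polynomial pricing algorithm, unless P = NP. For regular relaxations, ordinary NP-hardness persists with linear capacity for each admissible distribution, including Poisson(1). Since the LP bound itself is hard, replacing column generation by another method does not avoid the difficulty.

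Two questions remain. The distribution in Theorem 1 depends on the instance, while Theorem 2 needs large distances, and we do not know whether pricing is strongly NP-hard for a fixed Poisson distribution. Our metrics are also specially constructed, so the Euclidean case is open.
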